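# On the Joint Cost of Manifold Focus and Feature Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

Scott and Nowak showed that dyadic decision trees adapt to the noise level, to a data manifold, and to irrelevant features. They remarked that the three properties combine to give the rate $(\log n/n)^{\kappa/(2\kappa+k-2)}$, where $k$ is the dimension of the manifold carrying the relevant features. We determine how far this rate can be improved when the number of features may grow. Suppose that at most $s$ of $d$ features are relevant, that they lie on a doubling set of dimension $k\ge3$, and that box-counting and noise conditions hold with sufficiently large fixed constants. For $2k\le s\le d$ we find the minimax excess risk up to factors independent of $n$, $d$ and $s$. For bounded $s$, feature selection adds a term to the rate. For large $s$ it multiplies the rate, and at $s=d=n$ the rate above is optimal, including its logarithm. A single adaptive decision tree rule, which is not computationally efficient, attains the minimax rate throughout.

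## 1 Introduction

Scott and Nowak [1, 2] treat manifold focus and feature rejection separately, in a fixed ambient dimension, and close [1] by observing that the two can be combined. This paper shows that their costs interact.

We consider $d$ features, of which an unknown set of at most $s$ is relevant. The relevant features lie on a doubling set of integer dimension $k\ge3$, the Bayes decision boundary satisfies a box-counting condition of dimension $k-1$, and the noise exponent is $\kappa\ge1$. The remaining features may depend on the relevant ones. Section 4 gives the exact conditions. Put

$$\nu=\frac{\kappa}{2\kappa+k-2},\qquad N_n=n^{(k-1)/(2\kappa+k-2)}.$$

For $2k\le s\le d$ and sufficiently large class constants, we prove that the minimax excess risk has order

$$\psi=n^{-\nu}+\min\left\{1,\ \ s^{\frac{k-2}{2k-2}}\sqrt{\frac{\log(e+d/s)}{n}},\ \ \left(\frac{\log(e+d/N_n)}{n}\right)^{\nu}\right\}.\tag{1}$$

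If the relevant features were known, the rate would be $n^{-\nu}$ for every $d$ and $s$. The price of not knowing them behaves as follows.

**Few Relevant Features:** The price is additive. It grows as $s^{(k-2)/(2k-2)}$, up to the logarithm, which is slower than the $\sqrt s$ given by a union bound over feature sets.

**Many Relevant Features:** Once $s\ge N_n$, the price is a factor that does not depend on $s$. The factor is bounded exactly when $d=O(N_n)$. For $d\ge n$ the minimax rate is $\min\{1,(\log d/n)^\nu\}$. Hence the logarithm of [1] can be removed for fixed $d$, but no classifier can remove it when $s=d=n$.

**Smooth Manifolds:** Our lower bound uses a bi-Lipschitz image of a cube whose tangent planes turn at a fine scale. If instead the secant directions stay near a bounded number of lines, the price is additive for all $s$, and is at most of order $(\log n)^2\sqrt{\log d/n}$.

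### 1.1 Notation

Let $(X,Y)$ take values in $[0,1]^d\times\{0,1\}$. Write $\mu$ for the law of $X$, $\eta(x)=P(Y=1\mid X=x)$, and $f^*=I_{\{\eta>1/2\}}$. The risk of a classifier is $R(f)=P(f(X)\ne Y)$, and

$$R(f)-R^*=\int_{\{f\ne f^*\}}|2\eta-1|\,d\mu .$$

Superscripts denote coordinates, and $x^S=(x^i)_{i\in S}$. The Euclidean norm is $\|\cdot\|$ and the maximum norm is $|\cdot|$. We take $n\ge2$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $k$, $\kappa$ and the class constants $c_i$, never on $n$, $d$ or $s$.

### 1.2 Earlier Rates of Convergence

Rates under boundary and noise conditions are studied in [3] and, for dyadic trees, in [1, 2]. Han [4] obtains rates without logarithms for empirical risk minimization over large classes of sets, under a margin condition.

In nonparametric regression, Yang and Tokdar [5] show that variable selection contributes an additive term to the minimax risk. Their design assumption excludes data on a manifold. For data of low doubling dimension, random projection trees achieve rates free of the ambient dimension [6, 7], but there the entire feature vector must be low dimensional. Xu, Ghosh and Tan [8] prove oracle inequalities for optimal axis-parallel trees that charge $\log(nd)$ per leaf. We know of no earlier determination of the joint rate (1), in either direction.

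Several of our tools have precedents. Random threshold cuts that respect Euclidean distance are used in explainable clustering [9]. Selecting an item by shared random priorities is the idea behind min-wise hashing and the functional representation lemma [10, 11]. Describing a classifier through sample points is sample compression [12], and chaining with codelengths appears in [13].

## 2 Anchored Decision Trees

Naming the split feature at every node costs $\log d$ per node, which is too much for (1). We use trees in which the split feature can be recovered from less information.

In Sections 2, 3 and 5 the sample has $2n$ points. This changes $\psi$ only by a constant factor. The first $n$ points define the empirical risk $\widehat R_n$ and the empirical marginal $\widehat\mu_n$. From the feature vectors of the other points, form disjoint ordered *pools* $W_1,W_2,\dots$, with $|W_\ell|=\lfloor n2^{-\ell}\rfloor$. For all $\ell,t\ge1$, draw standard exponential variables $\xi_1^{\ell,t},\dots,\xi_d^{\ell,t}$ and a uniform variable $\zeta^{\ell,t}\in(0,1)$, independently of each other and of the data.

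A *plan* $\tau$ is a finite binary tree with a class label at each leaf and five positive integers $(\ell,t,p,p',o)$ at each internal node. A plan and a set $S\subset\{1,\dots,d\}$ determine a decision tree $T(\tau,S)$, from the root down. A node is split as follows.

1. Take the cell of its ancestor $t-1$ generations up. The *anchors* $a,b$ are the $p$th and $p'$th points of $W_\ell$ in that cell.
2. Order the features $i\in S$ with $a^i\ne b^i$ by increasing $\xi^{\ell,t}_i/(a^i-b^i)^2$, breaking ties by index. Let $i$ be the $o$th.
3. Split along feature $i$ at the threshold $a^i+\zeta^{\ell,t}(b^i-a^i)$.

Empty cells are allowed. Let $\mathcal T$ be the set of classifiers $T(\tau,S)$ for which every step is defined.

To define the length $[\![\tau]\!]$ of a plan, charge $\log4$ per leaf, $\log 2$ per internal node, and $\log(y(y+1))$ for each integer entry $y$. Then $e^{-[\![\tau]\!]}$ is the probability of $\tau$ under a branching process, so these numbers sum to at most one. Put

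$$[\![S]\!]=\log\binom d{|S|}+\log\big((|S|+1)(|S|+2)\big).$$

Let $[\![T]\!]$ be the least value of $[\![\tau]\!]+[\![S]\!]$ over representations of $T$. We have the Kraft inequality $\sum_{T\in\mathcal T}e^{-[\![T]\!]}\le1$.

Define $H(y)=y\log(e+d/y)$, with $H(0)=0$. This function is increasing and concave.

**Lemma 1.** *If $S'$ is the set of features actually split in $T=T(\tau,S)$, then $[\![T]\!]\le[\![\tau]\!]+1+4H(|S'|)$.*

*Proof.* Replace $S$ by $S'$, and replace each entry $o$ by the rank of the chosen feature within $S'$. No entry increases, and by induction on depth all splits are unchanged. For $y=|S'|$ we have $\log\binom dy\le2H(y)$ and $\log((y+1)(y+2))\le1+2y\le 1+2H(y)$. ∎

**Lemma 2.** *Fix anchors with $a^S\ne b^S$, and a set $S_{ab}\subset S$ with $\|(a-b)^{S_{ab}}\|^2\ge\frac34\|(a-b)^S\|^2$. Let $o$ be the rank of the first feature of $S_{ab}$ in step 2. Then $\mathbb Eo\le4/3$. The splitting hyperplane separates $a$ from $b$, and it separates any fixed points $x,y$ with probability at most*

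$$\frac43\,\frac{\|(x-y)^S\|}{\|(a-b)^S\|}.$$

*Proof.* Write $\Delta=a-b$. Step 2 samples features without replacement with weights $(\Delta^i)^2$. Until a feature of $S_{ab}$ appears, each draw produces one with probability at least $3/4$. This bounds $\mathbb Eo$.

The chosen feature equals $i\in S_{ab}$ with probability $(\Delta^i)^2/\|\Delta^{S_{ab}}\|^2$. Given $i$, the threshold lies strictly between $a^i$ and $b^i$, and it separates $x$ from $y$ with probability at most $|x^i-y^i|/|\Delta^i|$. Sum over $i$ and apply the Cauchy–Schwarz inequality. ∎

## 3 Error Bounds for Chains of Trees

The penalty of [1] weighs each leaf by the data that reach it. We apply the same principle to the set on which two trees disagree. For $T,T'\in\mathcal T$ let

$$\Lambda(T,T')=[\![T]\!]+[\![T']\!]+2\log n,$$

$$\phi(T,T')=3\sqrt{\frac{\widehat\mu_n(T\ne T')\,\Lambda(T,T')}{n}}+\frac{2\Lambda(T,T')}n .$$

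Let $T_0$ be the constant classifier $0$. Define $\Phi_n(T)$ as the infimum of $\sum_{j=1}^J\phi(T_{j-1},T_j)$ over all finite chains $T_0,T_1,\dots,T_J=T$ in $\mathcal T$, so that $\Phi_n(T_0)=0$. Our classifier is

$$\widehat T_n=\arg\min_{T\in\mathcal T}\ \widehat R_n(T)+\Phi_n(T).\tag{2}$$

For $T\ne T_0$ we have $\Phi_n(T)\ge2[\![T]\!]/n$. Thus only finitely many trees compete with $T_0$, the minimum exists, and $\widehat T_n$ has at most $n$ leaves. The rule has no tuning parameters.

**Theorem 1.** *For every distribution,*

$$\mathbb ER(\widehat T_n)-R^*\le\mathbb E\inf_{T\in\mathcal T}\big[R(T)-R^*+2\Phi_n(T)\big]+\frac1n .$$

*Proof.* Condition on the pools and the auxiliary variables, which fixes $\mathcal T$. For a pair $T,T'$, let $D=I_{\{T(X)\ne Y\}}-I_{\{T'(X)\ne Y\}}$, so that $D^2=I_{\{T(X)\ne T'(X)\}}$. For $0<\gamma\le1/2$ we have $e^{-\gamma D-\gamma^2D^2}\le1-\gamma D$, whose mean is at most $e^{-\gamma\mathbb ED}$. Write $\overline D$ for the sample mean, $\hat p=\widehat\mu_n(T\ne T')$ and $\Lambda=\Lambda(T,T')$. By independence and Markov's inequality, with probability at least $1-e^{-\Lambda}$,

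$$\mathbb ED-\overline D\le\gamma\hat p+\frac{\Lambda}{n\gamma}.$$

By the Kraft inequality, with probability at least $1-1/n$ this holds for all ordered pairs and all $\gamma\in\{2^{-1},\dots,2^{-n}\}$.

If $\sqrt{\Lambda/(n\hat p)}\le1/2$, round this number up to the grid to choose $\gamma$. Otherwise take $\gamma=1/2$. In both cases the right side is at most $\phi(T,T')$. Summing along chains gives

$$\big|R(T)-R(T_0)-\widehat R_n(T)+\widehat R_n(T_0)\big|\le\Phi_n(T)\quad\text{for all }T\in\mathcal T.$$

On this event, (2) yields $R(\widehat T_n)\le R(T)+2\Phi_n(T)$ for every $T$. Off it, the excess risk is at most one. ∎

## 4 Lower Bounds on Rates of Convergence

Fix an integer $k\ge3$, a real $\kappa\ge1$, and constants $c_0,c_1,c_2\ge2$. For a feature set $S$ and a scale $\lambda>0$, put

$$\rho(x,y)=\lambda\|(x-y)^S\|.$$

For a Borel set $M$, a *ball* means a set $B(x,r)=\{y\in M:\rho(x,y)\le r\}$ with $x\in M$. Let $\partial_r$ be the set of points of $M$ whose $\rho$-distances to $M\cap\{f^*=0\}$ and to $M\cap\{f^*=1\}$ are both at most $r$.

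The class $\mathcal F(d,s)$ consists of the distributions for which there exist $S$, $\lambda$ and $M$ such that $|S|\le s$, $\eta(x)$ depends only on $x^S$, $\mu(M)=1$, and the following hold. The labels continue those of [1].

**0C** The $\rho$-diameter of $M$ is at most 1. Every ball of radius $r$ has mass at most $c_0r^k$ and can be covered by at most $c_0$ balls of radius $r/2$.

**1D** For $0<r\le1$, the set $\partial_r$ can be covered by at most $c_1r^{-(k-1)}$ balls of radius $r$.

**2C** For $0<r\le1$, we have $|2\eta-1|\le c_2r^{\kappa-1}$ on $\partial_r$.

For fixed $s$, the manifold conditions 0B and 1C of [1], imposed on $X^S$, imply 0C and 1D with constants depending on $s$. Condition 2C plays the role of their condition 2B. It is a standard pointwise condition [14, Chapter 8] and is vacuous when $\kappa=1$. Note that $\mu(\partial_r)\lesssim r$, and that $\partial_r=\partial_1$ for $r\ge1$.

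**Theorem 2.** *Suppose that $2k\le s\le d$ and that $c_0,c_1,c_2$ exceed a constant depending only on $k$ and $\kappa$. Then every learning rule $\widehat f_n$ based on $n$ observations, randomized or not, satisfies*

$$\sup_{\mathcal F(d,s)}\big[\mathbb ER(\widehat f_n)-R^*\big]\gtrsim\psi .$$

It helps to express $\psi$ in terms of resolutions. Define

$$\epsilon(m)=\sqrt{\frac{m^{k-2}\log(e+d/m^{k-1})}{n}},\qquad m_s=s^{1/(k-1)},\qquad m_*=\Big(\frac nL\Big)^{1/(2\kappa+k-2)},$$

where $L=\log(e+d/N_n)$. Then $\psi=n^{-\nu}+\min\{1,\epsilon(m_s),m_*^{-\kappa}\}$. We will use

$$\epsilon(m')\lesssim(m'/m)^{1/4}\epsilon(m)\quad(0<m'\le m),\qquad\quad\epsilon(m_*)\asymp m_*^{-\kappa}.\tag{3}$$

The first relation follows from $k\ge3$ and the inequality $\log(e+yx)\le(1+\log y)\log(e+x)$ for $y\ge1$. The second follows from $L\le\log(e+d/m_*^{k-1})\le L+\log L$.

### 4.1 A Testing Bound

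**Lemma 3.** *Let $K_1,\dots,K_N$ be disjoint sets, each of $\mu$-mass $w$. Let $q\ge2$ and $\beta>0$, and suppose that functions $g_{l,1},\dots,g_{l,q}:K_l\to[-1,1]$ satisfy*

$$\mu\{x\in K_l:\ g_{l,a}(x)\ge\beta,\ g_{l,b}(x)\le-\beta\}\ge\beta w\qquad(a\ne b).$$

*For $\theta\in\{1,\dots,q\}^N$, let $2\eta-1$ equal $hg_{l,\theta_l}$ on $K_l$ and zero elsewhere. If $0<h\le1$ and $nwh^2\le\frac12\log q$, then every rule has expected excess risk at least $\beta^2Nwh/16$ for some $\theta$.*

*Proof.* Draw $\theta$ uniformly. Fix $l$ and condition on the other coordinates of $\theta$. For any classifier, its excess risks on $K_l$ under two different values of $\theta_l$ sum to at least $\beta^2wh$. Let $\hat\theta_l$ be the value under which the learned classifier has the smallest excess risk on $K_l$. If $\hat\theta_l\ne\theta_l$, the true excess risk on $K_l$ is at least $\beta^2wh/2$.

Let $Q$ be the law of the sample when $\eta$ is changed to $1/2$ on $K_l$. The likelihood ratio $Z_a$ of the hypothesis $\theta_l=a$ satisfies $\mathbb E_QZ_a^2\le(1+wh^2)^n\le\sqrt q$. Two applications of the Cauchy–Schwarz inequality give

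$$P(\hat\theta_l=\theta_l)\le\frac1q\sum_aq^{1/4}\,Q(\hat\theta_l=a)^{1/2}\le q^{-1/4}<\frac78 .$$

Now sum over $l$. ∎

### 4.2 A Manifold with Decoy Features

The following example is the source of the multiplicative logarithm.

**Proposition 1.** *Let $m\ge1$ and $q\ge2$ be integers, let $N=m^{k-1}$, and let the class constants be as in Theorem 2. If $s\ge k(N+1)$ and $d\ge k(Nq+1)$, then $\mathcal F(d,s)$ contains a finite family whose minimax excess risk is*

$$\gtrsim\min\Big\{m^{-\kappa},\ \sqrt{m^{k-2}\log q/n}\Big\}.\tag{4}$$

*Its members have the same marginal $\mu$ and differ only by permutations of the features. In each member, the relevant features are a bi-Lipschitz image of a uniform point in $[0,1]^k$, and the irrelevant features are jointly independent of $Y$.*

*Moreover, the bound (4) with $q=2$ holds for $\mathcal F(d,s)$ whenever $k\le s\le d$.*

*Proof.* **The manifold.** Divide $[0,1]^k$ into cubes of side $1/m$. Let $z_1,\dots,z_N$ be the centers of the cubes touching the face $u^k=0$. Put $\delta=1/(4m)$ and $C_l=\{u:|u-z_l|\le\delta\}$. Define

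$$\varphi_l(u)=\min\{1,(2-|u-z_l|/\delta)_+\}\,(u-z_l),\qquad\varphi_0(u)=u-\sum_{l=1}^N\varphi_l(u).$$

The map $\varphi_0$ takes values in $[0,1]^k$ and equals $z_l$ exactly on $C_l$. Thus it forgets the position within $C_l$, which is recorded by $\varphi_l$. Let

$$F=\big(\varphi_0,\ \tfrac12+\varphi_1,\ \dots,\ \tfrac12+\varphi_N\big),$$

where $\frac12$ is added to each coordinate.

For $l\ge1$, the map $\varphi_l$ is 3-Lipschitz in the maximum norm, and at any point at most one of these maps is nonzero. Hence $F(u)$ and $F(u')$ differ in at most three blocks, and $\varphi_0$ is 7-Lipschitz. Using also $u=\sum_{l\ge0}\varphi_l(u)$, we obtain, with $\lambda=1/(9\sqrt k)$,

$$\frac{|u-u'|}{16\sqrt k}\le\lambda\|F(u)-F(u')\|\le|u-u'|.\tag{5}$$

**The features.** Fix $\theta\in\{1,\dots,q\}^N$ and let $U$ be uniform on $[0,1]^k$. The features come in blocks of $k$. There is one block $X^{(0)}=\varphi_0(U)$, and for each $l$ there are $q$ blocks $X^{(l,1)},\dots,X^{(l,q)}$.

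- If $U\notin C_l$, all $q$ blocks equal $\frac12+\varphi_l(U)$.
- If $U\in C_l$, block $(l,\theta_l)$ equals $\frac12+\varphi_l(U)$. The other $q-1$ blocks are drawn independently and uniformly from $\frac12+[-\delta,\delta]^k$.

Any remaining features are zero. Let $S$ consist of block $0$ and the blocks $(l,\theta_l)$. Then $X^S=F(U)$, and we take $M=\{x:x^S\in F([0,1]^k)\}$.

The set $K_l=\{x:x^{(0)}=z_l\}$ has mass $w=(2m)^{-k}$. Given $X\in K_l$, the $q$ blocks $(l,a)$ are independent and identically distributed, and all other blocks are constant. So $\mu$ does not depend on $\theta$.

**The labels.** Define

$$G(v)=\operatorname{sign}(v^1)\,\big(\min\{|v^1|,1-|v|\}\big)_+^{\kappa},\qquad g_{l,a}(x)=G\Big(\frac{x^{(l,a)}-\frac12}{\delta}\Big).$$

Define $\eta$ as in Lemma 3, with

$$h=\min\Big\{m^{1-\kappa},\sqrt{\log q/(2nw)}\Big\}.$$

Then $\eta$ depends only on $x^S$, and changing $\theta$ permutes blocks. On $K_l$ the variables $g_{l,a}(X)$ are independent and symmetric, with a nondegenerate law depending only on $k$ and $\kappa$. Lemma 3 therefore applies with some $\beta=\beta(k,\kappa)>0$ and gives (4). Independence of the blocks and symmetry also give $P(Y=1\mid X^{(0)},X^{S^c})=1/2$, so $X^{S^c}$ is independent of $Y$.

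**Membership in the class.** Condition 0C follows from (5). Cut each $C_l$ in two by the hyperplane $u^1=z_l^1$, and let $\Gamma$ be the union of the boundaries of the resulting boxes. As a function of $u$, the Bayes classifier is constant on segments that avoid $\Gamma$. By (5), points of $\partial_r$ therefore correspond to points $u$ within $16\sqrt k\,r$ of $\Gamma$.

For $r\ge1/m$, these points lie in a slab of thickness $O(r)$. For $r<1/m$, they can be covered by $O((mr)^{-(k-1)})$ cubes of side $r$ for each of the $2N$ boxes. In both cases $O(r^{-(k-1)})$ balls suffice, which is 1D. Finally,

$$|2\eta-1|\le h\,\big(\operatorname{dist}(u,\Gamma)/\delta\big)^{\kappa-1}\le\big(4\operatorname{dist}(u,\Gamma)\big)^{\kappa-1},$$

which gives 2C.

**The last assertion.** Let $X=(U,0,\dots,0)$, $S=\{1,\dots,k\}$ and $\lambda=1/\sqrt k$. On $C_l$ use the two functions $\pm G((u-z_l)/\delta)$. The inequalities (5) hold with $F$ the identity, so the same verification and Lemma 3 apply. ∎

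### 4.3 Choosing the Resolution

*Proof of Theorem 2.* The last assertion of Proposition 1, with $m=\lceil n^{1/(2\kappa+k-2)}\rceil$, gives the lower bound $n^{-\nu}$.

Let $m_0$ be the point of $[1,m_s]$ nearest to $m_*$. Considering the cases $m_*<1$, $1\le m_*\le m_s$ and $m_*>m_s$, and using (3), we find

$$\min\{m_0^{-\kappa},\epsilon(m_0)\}\gtrsim\min\{1,\epsilon(m_s),m_*^{-\kappa}\}.$$

Take $m=\max\{1,\lfloor m_0/(2k)\rfloor\}$, $N=m^{k-1}$ and $q=\lfloor d/(2kN)\rfloor$. Then $m\asymp m_0$ and $2kN\le s\le d$.

If $q\ge2$, Proposition 1 applies, and $\log q\asymp\log(e+d/m_0^{k-1})$. If $q=1$, this last logarithm is bounded, and we use the last assertion of the proposition. Either way the minimax risk is $\gtrsim\min\{m_0^{-\kappa},\epsilon(m_0)\}$. ∎

## 5 Adaptive Rates for Anchored Decision Trees

**Theorem 3.** *For all $1\le s\le d$, the rule (2) satisfies*

$$\sup_{\mathcal F(d,s)}\big[\mathbb ER(\widehat T_n)-R^*\big]\lesssim\psi .$$

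We apply Theorem 1 to a chain of oracle trees of increasing resolution. These trees depend on the distribution, the pools and the auxiliary variables, but not on the $n$ labeled points.

**Proposition 2.** *Fix a distribution in $\mathcal F(d,s)$ and an integer $J\ge1$ with $2^J\le n^{1/(2\kappa+k-2)}$. Put $N=2^{J(k-1)}$. There is an oracle tree $T_J\in\mathcal T$ with*

$$\mathbb E\mu(T_J\ne f^*)\lesssim2^{-J},\qquad\mathbb ER(T_J)-R^*\lesssim2^{-J\kappa},\qquad\mathbb E[\![T_J]\!]\lesssim N+H(\min\{s,N\}).$$

The difficulty is that an axis-parallel split need not cut the manifold cleanly. It may detach small fragments everywhere, because $\rho$ controls the coordinates only on average. We bound the number of substantial fragments by a fractional moment and abandon the others.

### 5.1 Growing the Oracle Tree

For every pair $a,b\in M$ with $\rho(a,b)>0$, fix a set $S_{ab}$ as in Lemma 2. One may take $S_{ab}=S$; another choice is needed only in Section 5.5.

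The tree grows in stages $j=0,\dots,J$. Throughout, we write

$$r_j=2^{-j},\qquad\ell=J-j,\qquad\omega_j=2^{-2\kappa\ell}r_j^k .$$

A stage-$j$ cell $A$ has a *center* $z_A\in M$ and a *core* $A^\circ=A\cap B(z_A,r_j)$. It is *heavy* if $\mu(A^\circ)\ge\omega_j$, and *light* otherwise. It is *active* if it is heavy, $z_A\in\partial_{r_j}$, and $j<J$. The core of an active cell lies in $\partial_{2r_j}$.

The only stage-0 cell is the root, with an arbitrary center and core $M$. Inactive cells are not processed further. An active stage-$j$ cell $A$ is processed as follows.

1. Take the first $2^{\ell^2}$ points of $W_\ell$ in $A$, or all of them if there are fewer. Retain those in $A^\circ$. Greedily select from them a maximal set $Z_A$ with pairwise distances greater than $r_j/32$. By 0C, $|Z_A|\le K:=c_0^6$.
2. For each pair $a,b\in Z_A$ with $\rho(a,b)\ge r_j/4$, perform $\ell^2$ rounds of splitting with anchors $a,b$. Number all the rounds consecutively. Round $t$ splits every current descendant of $A$ as in Lemma 2, using the variables indexed by $(\ell,t)$. There are at most $K^2\ell^2$ rounds. The resulting cells are stage-$(j+1)$ cells. If there are no rounds, $A$ itself is the only resulting cell.
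3. In a resulting cell $A'$, say that $a$ *beats* $b$ if the pair was used and the path to $A'$ takes the side of $a$ in more than half of its rounds. Let $z_{A'}$ be the first unbeaten point of $Z_A$. If there is none, let $z_{A'}=z_A$.

Different stages use independent pools and auxiliary variables. Since $z_{A'}\in B(z_A,r_j)$, all stage-$j$ cores lie in $\partial_{5r_j}$ when $j\ge1$.

Finally, keep a split only if a heavy cell lies strictly below it. Each heavy inactive cell $A$ is then a leaf, and we label it $f^*(z_A)$. Label the other leaves $0$. The result is $T_J$, which belongs to $\mathcal T$ by construction.

### 5.2 Counting Fragments

**Lemma 4.** *Let $\mathrm{heavy}_j$ be the expected number of heavy stage-$j$ cells. Let $\mathrm{light}_j$ be the expected total mass of the cores of light stage-$j$ cells. Then*

$$\mathrm{heavy}_j\lesssim N2^{-3\ell/2},\qquad\mathrm{light}_j\lesssim2^{-(2\kappa-1/2)\ell}\,r_j .$$

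*Proof.* The case $j=0$ is immediate. Let $j\ge1$, $\alpha=1/(8\kappa)$ and $\vartheta=(\ell+1)^{-2/\alpha}$. By 0C and 1D, for some constant $C$ there is a deterministic partition of $\partial_{5r_j}$ into $O((\ell+1)^Cr_j^{-(k-1)})$ Borel sets $V$ of diameter at most $\vartheta r_j$. Each has mass at most $c_0r_j^k$.

Fix $V$, and follow the sum $\sum_A\mu(V\cap A)^\alpha$ over the current cells. Dropping inactive cells only decreases it.

Consider a split of a cell $A$ during stage $i<j$, conditionally on the pools and all earlier rounds. It divides the mass of $V\cap A$ in proportions $y$ and $1-y$, with $y\le1/2$. The probability that it separates two independent points drawn from $\mu$ conditioned on $V\cap A$ is $2y(1-y)\ge y$. The anchors are at least $r_i/4$ apart, so Lemma 2 gives $\mathbb Ey\le6\vartheta2^{i-j}$. By Jensen's inequality, the split multiplies the expected contribution of $A$ by at most

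$$\mathbb E\big[(1-y)^\alpha+y^\alpha\big]\le1+(6\vartheta2^{i-j})^\alpha .$$

The product of these factors over all rounds before stage $j$ is at most

$$\exp\Big(\sum_{p\ge1}K^2(\ell+p)^2(6\vartheta2^{-p})^\alpha\Big)=\exp\big(O((\ell+1)^2\vartheta^\alpha)\big)=O(1).$$

Since $\mu(A^\circ)^\alpha\le\sum_V\mu(V\cap A)^\alpha$, summing over $V$ gives

$$\mathbb E\sum_{\text{stage-}j\text{ cells }A}\mu(A^\circ)^\alpha\lesssim(\ell+1)^C\,r_j^{k\alpha-(k-1)}.$$

Multiplying by $\omega_j^{-\alpha}$ shows that $\mathrm{heavy}_j\lesssim(\ell+1)^C2^{\ell/4}N2^{-(k-1)\ell}$. Multiplying by $\omega_j^{1-\alpha}$ shows that $\mathrm{light}_j\lesssim(\ell+1)^C2^{\ell/4-2\kappa\ell}r_j$. The lemma follows because $k\ge3$. ∎

### 5.3 Approximation Error and Codelength

Call a point *lost at stage $j$* if it lies in the core of an active stage-$j$ cell but not in the core of its stage-$(j+1)$ cell. Let $\mathrm{lost}_j$ be the expected mass of these points.

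**Lemma 5.** $\mathrm{lost}_j\lesssim e^{-\ell^2/18}r_j+2^{-\ell/2}2^{-J\kappa}$.

*Proof.* Condition on the earlier stages and fix an active cell $A$. Partition $A^\circ$ into at most $K$ Borel sets $V$ of diameter at most $r_j/32$.

Extend $W_\ell$ to an infinite independent sample. The first sample point in $V$ is retained in step 1 unless it comes after the first $|W_\ell|$ points or after the first $2^{\ell^2}$ points in $A$. Hence $V$ contains no retained point with probability at most

$$(1-\mu(V))^{|W_\ell|}+\big(1-\mu(V)/\mu(A)\big)^{2^{\ell^2}}.$$

Since $y(1-y)^p\le1/p$, the expected total mass of such sets is $O(2^\ell/n+2^{-\ell^2}\mu(A))$.

Now condition also on $W_\ell$, and let $x$ belong to a set $V$ that contains a retained point. Some $a\in Z_A$ has $\rho(x,a)\le r_j/16$. By Lemma 2, each round in which $a$ is an anchor separates $x$ from $a$ with probability at most $1/3$, and the rounds are independent. By Hoeffding's inequality, with probability at least $1-Ke^{-\ell^2/18}$, in the cell of $x$ the point $a$ beats every $b\in Z_A$ with $\rho(a,b)\ge r_j/4$.

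On that event $a$ is unbeaten, and every unbeaten point is within $r_j/4$ of $a$. The new center is therefore within $r_j/16+r_j/4<r_{j+1}$ of $x$, and $x$ is not lost.

Let $u_j$ be the expected total mass of the active stage-$j$ cells. The restriction on $J$ gives $N/n\le2^{-J\kappa}$. Summing over cells and using Lemma 4,

$$\mathrm{lost}_j\lesssim e^{-\ell^2/18}u_j+2^{-\ell/2}2^{-J\kappa}.\tag{6}$$

A point of $M$ in an active cell is either in its core or was lost earlier. Thus $u_j\lesssim r_j+\Sigma_j$, where $\Sigma_j=\sum_{i<j}\mathrm{lost}_i$. For some constant $C$, (6) now gives

$$\Sigma_{j+1}\le(1+Ce^{-\ell^2/18})\Sigma_j+C2^{-J}\big(2^\ell e^{-\ell^2/18}+2^{-\ell/2}\big).$$

The multiplicative factors have a bounded product, and the last parenthesis is summable in $\ell$. Hence $\Sigma_j\lesssim2^{-J}$ and $u_j\lesssim r_j$. Substitute this in (6). ∎

*Proof of Proposition 2.* Follow a point $x\in M$ to its last cell $A$, at stage $j$. If $x\in A^\circ$, $A$ is heavy, and $z_A\notin\partial_{r_j}$, then $T_J(x)=f^*(x)$. A misclassified point is therefore of one of three kinds:

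- it is lost at some stage $j$, and lies in $\partial_{2r_j}$;
- it is in the core of a light stage-$j$ cell, and lies in $\partial_{5r_j}$;
- it is in the core of a stage-$J$ cell with center in $\partial_{r_J}$, and lies in $\partial_{2r_J}$.

Set $\mathrm{lost}_J=0$. Lemmas 4 and 5, condition 2C, and the identity $r_j=2^{\ell-J}$ give

$$\mathbb E\mu(T_J\ne f^*)\lesssim r_J+\sum_j(\mathrm{lost}_j+\mathrm{light}_j)\lesssim2^{-J},$$

$$\mathbb ER(T_J)-R^*\lesssim r_J^\kappa+\sum_jr_j^{\kappa-1}(\mathrm{lost}_j+\mathrm{light}_j)\lesssim2^{-J\kappa}.$$

Next we bound the length of the plan $\tau$. Put $t_\ell=K^2\ell^2$. Every split kept from stage $j$ lies above a heavy stage-$(j+1)$ cell, and each such cell lies below at most $t_\ell$ splits from stage $j$. The expected number of these splits is thus $O(\ell^2N2^{-3\ell/2})$.

At each such node, the entries $\ell,t,p,p'$ cost $O(\ell^2)$, because $t\le t_\ell$ and $p,p'\le2^{\ell^2}$. For the last entry, use $\log o\le t_\ell+o2^{-t_\ell}$. One round in one active cell involves at most $2^{t_\ell}$ nodes, all with the same $o$. By Lemma 2, the terms $o2^{-t_\ell}$ therefore contribute $O(\ell^2\,\mathrm{heavy}_j)$ in expectation at stage $j$. Altogether,

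$$\mathbb E[\![\tau]\!]\lesssim1+\sum_{\ell\ge1}\ell^4N2^{-3\ell/2}\lesssim N.$$

The set $S'$ of features used has at most $s$ elements, and at most one per split. Hence $\mathbb E|S'|\lesssim\min\{s,N\}$. Lemma 1 and concavity of $H$ complete the proof. ∎

### 5.4 Attaining the Minimax Rate

*Proof of Theorem 3.* We may assume that $\psi\le2^{-\kappa}$. Let $2^J$ be the largest power of two not exceeding $\psi^{-1/\kappa}$. Since $\psi\ge n^{-\nu}$, Proposition 2 supplies trees $T_1,\dots,T_J$, and $\mathbb ER(T_J)-R^*\lesssim\psi$. Put

$$\Lambda_j=2^{j(k-1)}+H\big(\min\{s,2^{j(k-1)}\}\big)+\log n,\qquad e_j=\sqrt{2^{-j}\Lambda_j/n}.$$

The trees are independent of the labeled points, so $\mathbb E\widehat\mu_n(T_{j-1}\ne T_j)\lesssim2^{-j}$. Also $\mathbb E\Lambda(T_{j-1},T_j)\lesssim\Lambda_j$. By the Cauchy–Schwarz inequality,

$$\mathbb E\Phi_n(T_J)\lesssim\sum_{j=1}^J\big(e_j+2^je_j^2\big).\tag{7}$$

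Consider the contributions of the three terms of $\Lambda_j$ to $\sum_je_j$. The first contributes $O(\sqrt{2^{J(k-2)}/n})=O(n^{-\nu})$. The third contributes $O(\sqrt{\log n/n})$, which is $O(n^{-\nu})$ because $\nu<1/2$.

The second contributes $\epsilon(2^j)$ when $2^j\le m_s$, and $\epsilon(m_s)\sqrt{m_s2^{-j}}$ when $2^j>m_s$. By (3), its total is $O(\epsilon(\min\{2^J,m_s\}))$. If $\epsilon(m_s)\le m_*^{-\kappa}$, this is $O(\epsilon(m_s))=O(\psi)$. Otherwise $\psi\ge m_*^{-\kappa}$, so $2^J\le m_*$, and the total is $O(\epsilon(m_*))=O(\psi)$.

Thus $\sum_je_j\lesssim\psi$. Since $2^je_j\lesssim2^J\psi\le1$, the whole of (7) is $O(\psi)$. Apply Theorem 1. ∎

If $S$ is given to the learner, one can restrict $\mathcal T$ to the trees $T(\tau,S)$ and charge only $[\![\tau]\!]$. The term $H$ then disappears, and the same proof gives the rate $n^{-\nu}$ for all $d$ and $s$. This matches the last family in Proposition 1, in which $S$ is fixed.

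### 5.5 When the Manifold Is Smooth

In Proposition 1, different parts of the manifold extend in different coordinate directions. Consider a condition that prevents this.

**3A** There are at most $c_3$ unit vectors in $\mathbb R^S$ such that every normalized secant $(a-b)^S/\|(a-b)^S\|$, with $a,b\in M$ and $a^S\ne b^S$, is within Euclidean distance $1/4$ of one of them.

For example, 3A holds with $c_3$ independent of $s$ and $d$ if $\{x^S:x\in M\}$ is the image of $[0,1]^k$ under a bi-Lipschitz map with Lipschitz derivative, all constants being fixed. Indeed, short secants are then close in direction to the tangent planes at a fixed finite grid, and long secants are close to secants between grid points.

**Theorem 4.** *Uniformly over the distributions in $\mathcal F(d,s)$ that also satisfy 3A, the same rule (2) obeys*

$$\mathbb ER(\widehat T_n)-R^*\lesssim n^{-\nu}+(\log n)^2\sqrt{\frac{\log(e+d)}n}.$$

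*Proof.* Let $w_i$ be the sum of the squared $i$th coordinates of the vectors in 3A, so that $\sum_iw_i\le c_3$. For a normalized secant $\Delta$ between $a$ and $b$, take

$$S_{ab}=\{i\in S:(\Delta^i)^2\le4w_i\}.$$

Let $v$ be a vector from 3A with $\|\Delta-v\|\le1/4$. For $i\notin S_{ab}$ we have $|\Delta^i|\le2|\Delta^i-v^i|$, so these coordinates carry squared norm at most $1/4$. Thus $S_{ab}$ is admissible in Section 5.1.

Fix $(\ell,t)$ and condition on the pools. For each possible pair of anchors, the chosen feature minimizes $\xi_i^{\ell,t}/(\Delta^i)^2$ over $S_{ab}$. The minimum is exponential with rate at least $3/4$, so it exceeds $4\log n$ with probability at most $n^{-3}$. There are at most $n^2$ pairs, so the expected number of such exceptional pairs is at most $1/n$.

Every other pair chooses a feature with $\xi^{\ell,t}_i\le16w_i\log n$. The expected number of such features is at most $16c_3\log n$. Only $O(J^3)$ indices $(\ell,t)$ occur in $T_J$, and hence $\mathbb E|S'|\lesssim(\log n)^4$.

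Proposition 2 therefore holds with $s$ replaced by $\min\{s,\lceil(\log n)^4\rceil\}$. The proof of Theorem 3 gives (1) with the same replacement, which implies the claim. ∎

## 6 Conclusion

For intrinsic dimension $k\ge3$, under conditions 0C, 1D and 2C with sufficiently large constants, (1) is the minimax rate for all $2k\le s\le d$. When many features are relevant, a learner may have to select features afresh in each cell along the decision boundary. This is so even if it knows the marginal distribution and knows the joint distribution up to the names of the features. For $s=d=n$, that cost is exactly the logarithm in the combined rate of [1].

Our results leave three matters open. They do not cover $k\le2$. The lower bound uses irrelevant features that are independent of the label but not of the relevant features, so it does not address fully independent noise features. Finally, (2) requires an exhaustive search, and we make no claim that (1) can be attained in polynomial time.
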